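\documentclass[10pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathbb F}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\bW}{\mathbf W}
\newcommand{\bR}{\mathbf R}
\newcommand{\bC}{\mathbf C}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title[Relaxation Time of Deep Linear Networks]{On the Relaxation Time of Langevin Dynamics for Deep Linear Networks}
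\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the critical width for low-temperature Langevin training of deep linear networks with weight decay. Above it, the relaxation time is bounded for every target. Below it, the relaxation time is exponentially large for an open set of targets, with an explicit exponent. At fixed width we also compute the prefactor.
\end{abstract}

\maketitle

\section{Overview}

This paper determines how long Langevin dynamics takes to equilibrate on a deep linear network (DLN) with weight decay. At depth three or more, weight decay creates local minima of different ranks \cite{WJ,ZLM}. We ask how quickly noise moves the network among them, and whether width removes the obstruction.

Let $\F$ be $\R$, $\C$ or $\HH$, and put $\beta=\dim_\R\F$. Fix a depth $N\ge3$, an input dimension $d_0=m$ and an output dimension $d_N=n$. Taking adjoints if necessary, we assume $m\le n$. The hidden widths satisfy $d_1,\dots,d_{N-1}\ge m$. For $\bW=(W_N,\dots,W_1)$ with $W_p\in\F^{d_p\times d_{p-1}}$, the loss is
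\[
L(\bW)=\frac12\|Y-X\|^2+\frac\kappa2\sum_{p=1}^N\|W_p\|^2,\qquad X=W_N\cdots W_1 .
\]
This is least squares with whitened inputs and weight decay $\kappa>0$. The target $Y$ has singular values $y_1\ge\dots\ge y_m\ge0$. Langevin dynamics at temperature $T$ is
\[
d\bW=-\nabla L(\bW)\,dt+\sqrt{2T}\,d\mathbf B .
\]
Its equilibrium is $\pi\propto e^{-L/T}d\bW$, and its Dirichlet form is $\EE(f)=T\int|\nabla f|^2d\pi$.

A function is \emph{invariant} if it is unchanged by the gauge transformations $W_p\mapsto U_pW_pU_{p-1}^*$, where the $U_p$ are unitary over $\F$ and $U_0,U_N$ are identities. Every function of $X$ is invariant, and the dynamics preserves invariance. Let $0=\gamma_0\le\gamma_1\le\cdots$ be the min--max values of $\EE$ on invariant functions in $L^2(\pi)$. The \emph{relaxation time} is
\[
\trel=\frac1{\gamma_1}=\sup_{f\text{ invariant}}\frac{\inf_c\int(f-c)^2d\pi}{\EE(f)} .
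\]

\subsection{Main result}

We keep $N,m,n,\kappa,Y$ fixed and allow the hidden widths to grow, so that
\begin{equation}\label{eq:scaling}
T\to0,\qquad \beta Td_p\to\theta\in[0,\infty)\quad(1\le p\le N-1).
\end{equation}
For $x\ge0$, let $z=z(x)\ge0$ solve
\begin{equation}\label{eq:z}
z(z+\theta)^{N-1}=\kappa^Nx^2,
\end{equation}
and define
\[
\varphi_\theta(x)=\frac{Nz}2+\frac{(N-1)\theta}{2}\Bigl(1-\log\frac{z+\theta}\kappa\Bigr),
\qquad
F_j(x)=\frac12(y_j-x)^2+\varphi_\theta(x).
\]
At $\theta=0$ this means $\varphi_0(x)=N\kappa x^{2/N}/2$. Differentiation gives $F_j'=\psi_\theta-y_j$, where $\psi_\theta(x)=x+z/x$. The set
\[
J_\theta=\{\psi_\theta(x):x>0,\ \psi_\theta'(x)\le0\}
\]
is a closed interval, possibly empty. Throughout, we make the generic assumption that
\begin{equation}\label{eq:generic}
\text{every singular value of $Y$ in $J_\theta$ is simple and interior to $J_\theta$.}
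\end{equation}
Call $j$ \emph{bistable} if $y_j\in J_\theta$. For such $j$, the function $F_j$ has two local minima $x_j^-<x_j^+$ on $[0,\infty)$, separated by a local maximum $x_j^0$. The barriers for moving up and down are
\[
\Delta_j^+=F_j(x_j^0)-F_j(x_j^-),\qquad \Delta_j^-=F_j(x_j^0)-F_j(x_j^+).
\]
Finally, define $\theta_c>0$ by
\begin{equation}\label{eq:critical}
\theta_c^{N-1}=\kappa^N\frac{(N-2)s_N-1}{(1+Ns_N)(1+s_N)^{N-1}},
\qquad s_N=\frac{2+\sqrt{4+3N(N-2)}}{N(N-2)} .
\end{equation}
For example, $\theta_c\approx0.126\,\kappa^{3/2}$ at depth three.

\begin{theorem}[Critical width]\label{thm:width}
Assume \eqref{eq:scaling} and \eqref{eq:generic}.
\begin{enumerate}
\item[(i)] If some index is bistable, then
\[
T\log\trel\longrightarrow\max_{j\text{ bistable}}\min(\Delta_j^+,\Delta_j^-)>0 .
\]
\item[(ii)] If $\theta>0$ and no index is bistable, then $\trel$ stays bounded.
\end{enumerate}
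The interval $J_\theta$ is empty when $\theta>\theta_c$ and has nonempty interior when $\theta<\theta_c$.
\end{theorem}

The critical hidden width is therefore $\theta_c/(\beta T)$. Above it, \eqref{eq:generic} is vacuous and relaxation takes bounded time for every target, although the number of parameters diverges.

\begin{remark}[Mean-field scaling]
With common hidden width $d$ and $T=\theta/(\beta d)$, we are in the mean-field scaling. For two layers, the loss is convex in the distribution of neurons. Under regularity assumptions, this convexity gives log-Sobolev inequalities uniform in $d$ at every $\theta>0$ \cite{CNZ,Wa}. Likewise, our proof of (ii) applies to $N=2$, where $J_\theta$ is empty for all $\theta>0$.

Theorem~\ref{thm:width} shows that this uniformity fails at every greater depth, already for linear activations. If $0<\theta<\theta_c$, then $\trel=e^{(c+o(1))d}$ with $c>0$ for an open set of targets. The lower bound passes to the Poincar\'e and log-Sobolev constants over all functions. Our upper bounds concern invariant functions only.
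\end{remark}

For deep nonlinear networks, Tiwary, Jhajharia and Banerjee \cite{TJB} show that the log-Sobolev constant of the posterior approaches that of the prior when the width dominates the cube of the sample size. In our model $1/T$ plays the role of the sample size, and the transition occurs at proportional width. The equilibrium theory of the DLN is well developed. Equations of the form \eqref{eq:z} occur in \cite{HZ,LS}. Bassetti et al.\ \cite{Ba} reduce the prior to triangular factors of fixed size and derive large deviations in the mean-field scaling. We apply that reduction to the Dirichlet form.

\subsection{Fixed width and an Eyring--Kramers formula}

Now keep all widths fixed, so that $\theta=0$. The bistable indices are $1,\dots,q$, where $q$ is the number of $j$ for which
\[
\lambda^N+\kappa\lambda^{2-N}=y_j
\]
has two positive roots $b_j<a_j$. In this case $(x_j^-,x_j^0,x_j^+)=(0,b_j^N,a_j^N)$. Set
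\begin{gather*}
k_{pj}=\beta(d_p-j+1),\qquad D_j=\sum_{p=1}^{N-1}(k_{pj}-1),\qquad \ell_j=\beta(n+m-2j+1)-1,\\
\mu(\lambda)=N\lambda^{2N-2}-(N-2)\kappa .
\end{gather*}
Define the times for learning and forgetting the $j$th singular value by
\begin{align}
\tau_j^+={}&\frac{2\pi\,e^{\Delta_j^+/T}}{\sqrt{\kappa|\mu(b_j)|}}
\Bigl(\frac{2T}{\kappa b_j^2}\Bigr)^{D_j/2}
\Bigl(\frac{y_jb_j^{N-2}}\kappa\Bigr)^{\ell_j/2}
\frac{\prod_{l>j}(1-y_l^2/y_j^2)^{\beta/2}}{\prod_{s<j}(1-b_j^2/a_s^2)^{\beta/2}}
\prod_{p=1}^{N-1}\frac{\Gamma(k_{pj}/2)}{\sqrt{2\pi}},\label{eq:learn}\\
\tau_j^-={}&\frac{2\pi\,e^{\Delta_j^-/T}}{\sqrt{\mu(a_j)|\mu(b_j)|}}
\Bigl(\frac{a_j}{b_j}\Bigr)^{D_j-(N-2)\ell_j/2}
\prod_{s<j}\Bigl(\frac{a_s^2-a_j^2}{a_s^2-b_j^2}\Bigr)^{\beta/2}.\label{eq:forget}
\end{align}

\begin{theorem}[Rank transitions]\label{thm:EK}
Fix the widths, and assume \eqref{eq:generic} and $q\ge1$. Consider the birth--death chain on $\{0,\dots,q\}$ that jumps from $j-1$ to $j$ at rate $1/\tau_j^+$ and from $j$ to $j-1$ at rate $1/\tau_j^-$. Let $0=\hat\gamma_0<\dots<\hat\gamma_q$ be the eigenvalues of its negative generator. As $T\to0$,
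\[
\gamma_i=(1+o(1))\hat\gamma_i\quad(1\le i\le q),\qquad \gamma_{q+1}\ge e^{-o(1)/T}.
\]
\end{theorem}

When $q=1$, for instance, $\trel\sim(1/\tau_1^++1/\tau_1^-)^{-1}$.

\begin{remark}[The effect of one neuron]
The integer $D_j$ is the increase in the dimension of the gauge orbit when the $j$th singular value becomes nonzero. Adding one hidden neuron multiplies $\tau_j^+$ by a constant times $T^{\beta/2}$, and multiplies $\tau_j^-$ by $(a_j/b_j)^\beta>1$. Thus width speeds up learning and slows down forgetting while both barriers stay the same.
\end{remark}

Wang and Jacot \cite{WJ} study one-way jumps between ranks under minibatch noise. The hierarchy of minima is analyzed in \cite{LEW}, and noise-driven escape from them has been proposed as a mechanism for grokking \cite{EW}. To our knowledge, sharp rates for this landscape have not been computed. General Eyring--Kramers formulas are known for Morse potentials \cite{BGK,MS}, for critical manifolds \cite{ABM}, and for singular wells joined by a Morse saddle \cite{WZ}, all in fixed dimension. We give a direct proof, using the path method of Holley, Kusuoka and Stroock \cite{HKS} and the decomposition into wells of Menz and Schlichting \cite{MS}.

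\subsection{Organization of the paper}

Section~\ref{sec:prelim} reduces the problem to a space whose dimension is independent of the hidden widths. Section~\ref{sec:landscape} describes the energy landscape on that space. Section~\ref{sec:poincare} derives Poincar\'e inequalities and proves Theorem~\ref{thm:width}. Section~\ref{sec:EK} splits the Hessian into blocks, evaluates their determinants, and proves Theorem~\ref{thm:EK}.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Conventions}
Matrix spaces carry the real inner product $\langle A,B\rangle=\re\operatorname{Tr}(A^*B)$. For a square matrix, $|\det A|$ is the product of its singular values. After rotating inputs and outputs, we take $Y=\diag(y_1,\dots,y_m)$. Diagonal $n\times m$ matrices are padded with zero rows. We write $\sigma(X)=(\sigma_1,\dots,\sigma_m)$ for the singular values of $X$ in nonincreasing order. Constants $C$ do not depend on $T$.

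Von Neumann's inequality states that $\langle Y,X\rangle\le\sum_jy_j\sigma_j$, with equality only if $X$ and $Y$ have a common ordered singular value decomposition. Over $\C$ and $\HH$ we apply it to the underlying real-linear maps.

\subsection*{The scalar potentials}
For $\theta=0$, the function $\psi_0(x)=x+\kappa x^{2/N-1}$ decreases from $+\infty$ and then increases to $+\infty$. Hence $J_0=[\min\psi_0,\infty)$.

For $\theta>0$, we have $\psi_\theta(0+)=0$, and we set $\psi_\theta(0)=0$. Differentiating \eqref{eq:z} gives
\[
\psi_\theta'(x)=1-\frac{\kappa^N}{\theta^{N-1}}\cdot\frac{(N-2)s-1}{(1+Ns)(1+s)^{N-1}},\qquad s=\frac z\theta .
\]
The last fraction is nonpositive for $s\le1/(N-2)$ and tends to zero at infinity. Where it is positive, its derivative has the sign of $3+4s-N(N-2)s^2$. It therefore has a single maximum, at $s_N$. If $\theta>\theta_c$, then $\psi_\theta'>0$. If $\theta=\theta_c$, then $\psi_\theta'\ge0$ with exactly one zero. If $0<\theta<\theta_c$, then $\psi_\theta$ increases, decreases, and increases again. This proves the last sentence of Theorem~\ref{thm:width}.

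In every case, a nonbistable $F_j$ has a single local minimum, which is global. The bistable indices form an interval $r_-<j\le r_+$; if there are none, put $r_-=r_+=0$. Since $x_j^0$ lies on the decreasing branch of $\psi_\theta$,
\begin{equation}\label{eq:order}
x_j^0\ \text{is strictly increasing in }j .
\end{equation}

\subsection*{Triangular coordinates}
Let $\CC$ be the set of tuples $\bR=(R_N,\dots,R_1)$ in which $R_N\in\F^{n\times m}$ and $R_1,\dots,R_{N-1}$ are upper triangular $m\times m$ matrices with nonnegative real diagonal. This is a closed convex cone. Its interior $\CC^\circ$ consists of the tuples for which these diagonals are positive. We define $X$ and $L$ on $\CC$ by the same formulas as before, and set
\[
\omega(\bR)=\prod_{p<N}\prod_{j\le m}(R_p)_{jj}^{\,k_{pj}-1},\qquad
d\nu=\omega\,e^{-L/T}d\bR,\qquad
\DD(f)=T\int|\nabla f|^2d\nu .
\]
From now on we scale $\pi$ to have the same mass as $\nu$. This does not change the $\gamma_i$.

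Let $\bW(\bR,G)$ be the network whose $p$th layer has $R_p$, padded with zero rows, as its first $m$ columns. The array $G$ lists all the remaining columns. The end-to-end matrix of this network is $R_N\cdots R_1$. We give $G$ independent centered Gaussian real coordinates of variance $T/\kappa$.

\begin{proposition}\label{prop:reduce}
For invariant $f$, put $\bar f(\bR)=\mathbb E_Gf(\bW(\bR,G))$. Then $\int f\,d\pi=\int\bar f\,d\nu$ whenever $f\ge0$. If $f$ is smooth with compact support, then for every constant $c$,
\begin{equation}\label{eq:reduce}
\DD(\bar f)\le\EE(f),\qquad
\int(f-c)^2d\pi\le\int(\bar f-c)^2d\nu+\kappa^{-1}\EE(f).
\end{equation}
\end{proposition}

\begin{proof}
First omit the factor $e^{-\|Y-X\|^2/2T}$, so that the layers are independent and Gaussian. Gram--Schmidt gives a unitary $U_1$ for which $U_1^*W_1$ is triangular. Its entries are independent. Those above the diagonal are Gaussian, and the $j$th diagonal entry is the length of a Gaussian vector of real dimension $k_{1j}$.

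The matrix $W_2U_1$ is Gaussian and independent of $W_1$. Triangularize its first $m$ columns by a unitary $U_2$ that depends only on them. The other columns of $U_2^*W_2U_1$ remain independent Gaussians. Continuing through the layers produces $\bW(\bR,G)$ with the asserted law. The omitted factor depends only on $\bR$, so the integral identity follows.

The map $(\bR,G)\mapsto\bW(\bR,G)$ is a linear isometric embedding, and $|\nabla f|^2$ is invariant. Jensen's inequality now gives the first bound in \eqref{eq:reduce}. The Gaussian Poincar\'e inequality in $G$ gives the second.
\end{proof}

Smooth invariant functions of compact support are dense in the invariant part of the form domain, so they suffice for lower bounds on the $\gamma_i$.

Write $d\nu=e^{-V_T/T}d\bR$. On compact subsets of $\CC^\circ$, the potential $V_T$ converges with all its derivatives to
\[
V=V_\theta=L-\theta\sum_{p<N}\log|\det R_p| ,
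\]
which extends continuously to a map $\CC\to(-\infty,\infty]$. Moreover $V_T\ge\kappa|\bR|^2/4-C$. If $\theta>0$, then $V_T$ is uniformly large near the boundary. If $\theta=0$, then $V_T\ge V-o(1)$ on bounded sets. It follows that for Borel $A\subset\CC$, relatively open $O\subset\CC$ and $k\ge0$,
\begin{equation}\label{eq:laplace}
\limsup T\log\int_A(1+|\bR|)^kd\nu\le-\inf_{A\cap\CC^\circ}V,
\qquad
\liminf T\log\nu(O)\ge-\inf_OV .
\end{equation}

\subsection*{Wells and barriers}
For $x\in[0,\infty)^m$, let $\bC(x)=\bC_\theta(x)\in\CC$ have layers
\[
R_N=\diag\Bigl(\sqrt{z(x_j)/\kappa}\Bigr),\qquad
R_p=\diag\Bigl(\sqrt{(z(x_j)+\theta)/\kappa}\Bigr)\quad(p<N).
\]
Its product is $\diag(x)$, and $V(\bC(x))=F(x):=\sum_jF_j(x_j)$.

For $r_-\le r\le r_+$, define the well $\bM_r=\bC(x)$ as follows. A bistable index has $x_j=x_j^+$ if $j\le r$ and $x_j=x_j^-$ if $j>r$. Every other $x_j$ minimizes $F_j$. These coordinates are nonincreasing. Varying $x_j$ joins $\bM_{j-1}$ to $\bM_j$. The highest point $\bS_j$ of this path has $x_j=x_j^0$, and its height is
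\[
H_j=V(\bM_{j-1})+\Delta_j^+=V(\bM_j)+\Delta_j^- .
\]
Let $\Omega_r\subset\CC$ be the set on which $\sigma_j>x_j^0$ for bistable $j\le r$ and $\sigma_j\le x_j^0$ for bistable $j>r$. By \eqref{eq:order}, these sets partition $\CC$. For the same reason, the slabs $A_j^\delta=\{|\sigma_j-x_j^0|\le\delta\}$ are disjoint when $\delta$ is small.

\begin{proposition}\label{prop:landscape}
The potential $V$ has the following properties.
\begin{enumerate}
\item[(a)] We have $V\ge F(\sigma(X))$. In particular, $V\ge V(\bM_r)$ on $\overline{\Omega}_r$, and for small $\delta$,
\begin{equation}\label{eq:slab}
V\ge H_j+F_j(\sigma_j)-F_j(x_j^0)\quad\text{on }A_j^\delta .
\end{equation}
\item[(b)] If $\theta>0$, every critical point in $\CC^\circ$ equals $\bC(x)$ for some $x$ with $\psi_\theta(x_j)=y_j$ for all $j$.
\item[(c)] If $\theta=0$, $V(\bR)=F(\sigma(X))$ and $X$ has rank at most $r_+$, then $\bR=\bC(\sigma(X))$.
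\item[(d)] For $\bR\in\Omega_r\cap\CC^\circ$ and $\eta>0$, there is a path in $\CC$ from $\bR$ to $\bM_r$ on which $V\le V(\bR)+\eta$.
\end{enumerate}
\end{proposition}

\section{Proof of Proposition 2.2}\label{sec:landscape}

It is convenient to drop triangularity. Extend $V$ by its formula to $\F^{n\times m}\times(\F^{m\times m})^{N-1}$, and let $\mathcal N$ be the open subset on which the first $N-1$ layers are invertible. Successive QR factorizations identify $\mathcal N$ smoothly with the product of the gauge group and $\CC^\circ$. Since $V$ is invariant, paths in $\mathcal N$ project to paths in $\CC^\circ$ of the same height. Critical points in $\CC^\circ$ are also critical in $\mathcal N$.

\begin{lemma}\label{lem:normal}
Let $\theta>0$, and let $\bW\in\mathcal N$ be critical for $V$ among tuples with the same product. There are $x\in[0,\infty)^m$, unitaries $Q_0,\dots,Q_{N-1}$, and a matrix $U$ with orthonormal columns such that
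\[
W_p=Q_p\Lambda Q_{p-1}^*\quad(p<N),\qquad W_N=U(\Lambda^2-\theta/\kappa)^{1/2}Q_{N-1}^*,
\]
where $\Lambda^2=\diag((z(x_j)+\theta)/\kappa)$. Consequently $X=U\diag(x)Q_0^*$ and
\[
V(\bW)=\tfrac12\|Y-X\|^2+\textstyle\sum_j\varphi_\theta(x_j).
\]
\end{lemma}

\begin{proof}
Vary $(W_{p+1},W_p)$ to $(W_{p+1}e^{-ta},e^{ta}W_p)$ with $a$ Hermitian. Stationarity gives
\begin{equation}\label{eq:balance}
W_{p+1}^*W_{p+1}=W_pW_p^*\quad(p\le N-2),\qquad
W_N^*W_N=W_{N-1}W_{N-1}^*-\theta/\kappa .
\end{equation}
Invertible layers that satisfy the first family of equations have the form $Q_p\Lambda Q_{p-1}^*$ with one positive diagonal $\Lambda$, over all three fields \cite[Lemma~3.1]{CNK}. The last equation says that $W_NQ_{N-1}$ has Gram matrix $\Lambda^2-\theta/\kappa$. This gives $U$ and $x$. The remaining claims follow by substitution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:landscape}]
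(a) For $\theta>0$, the sublevel sets of $V$ in $\mathcal N$ are compact, so $V$ attains its minimum among tuples with a given product. Lemma~\ref{lem:normal} and von Neumann's inequality give $V\ge F(\sigma(X))$. Letting $\theta\downarrow0$ gives the same bound for $\theta=0$ on $\mathcal N$, and hence on all tuples by continuity. This argument does not use \eqref{eq:generic}.

The bound on $\overline\Omega_r$ follows by minimizing each $F_j$ separately. On $A_j^\delta$, \eqref{eq:order} forces $\sigma_s>x_s^0$ for bistable $s<j$ and $\sigma_l<x_l^0$ for bistable $l>j$. Minimizing over all coordinates except the $j$th gives \eqref{eq:slab}.

(b) Insert Lemma~\ref{lem:normal} into the last-layer equation $\kappa W_N=(Y-X)(W_{N-1}\cdots W_1)^*$. The result is
\[
Y=U\diag(\psi_\theta(x_j))Q_0^* .
\]
Repeated singular values of $Y$ lie outside $J_\theta$, so each has one preimage under $\psi_\theta$. This is the only part of \eqref{eq:generic} needed here. It follows that $X$ is obtained by applying a function vanishing at zero to the singular values of $Y$, and that $R_1^*R_1$ is a function of $Y^*Y$. Both are therefore diagonal. Uniqueness of the Cholesky factorization and \eqref{eq:balance} show that $R_1=\dots=R_{N-1}$ is diagonal. Finally $R_N=XR_1^{1-N}$, so $\bR=\bC(x)$ after relabeling $x$.

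(c) Let $r$ be the rank of $X$. The values $y_1,\dots,y_r$ are simple, so equality in von Neumann's inequality gives $X=\diag(\sigma(X))$. Also $\bR$ minimizes $V$ among tuples with this product. Thus \eqref{eq:balance} holds with $\theta=0$, which implies $X^*X=(R_1^*R_1)^N$.

Put $\Lambda=\diag(\sigma_j^{1/N})$. Since $R_1^*R_1=\Lambda^2$, the last $m-r$ columns of $R_1$ vanish. Cholesky uniqueness in the leading $r\times r$ block gives $R_1=\Lambda$. By induction, $R_p=\Lambda$ for $p<N$. The equations $R_N^*R_N=\Lambda^2$ and $R_N\Lambda^{N-1}=X$ then give $R_N=\Lambda$.

(d) The path has finitely many stages. Each rises above its initial height by an arbitrarily small amount.

We first reach a point $\bC(x)$. If $\theta>0$, the gradient flow from $\bR$ stays in a compact subset of $\CC^\circ$ and accumulates at a critical point. Follow the flow, finish with a short segment, and apply (b).

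If $\theta=0$, perform this step with $V_{\theta'}$ for small $\theta'>0$. We have $\psi_{\theta'}\to\psi_0$ in $C^1$ on compact subsets of $(0,\infty)$, so $\min J_{\theta'}\to\min J_0$. Hence repeated singular values remain outside $J_{\theta'}$, and (b) applies. The paths remain in a fixed bounded set. On that set $V_0\le V_{\theta'}+o(1)$, while $V_{\theta'}(\bR)\to V_0(\bR)$. A segment of length $o(1)$ joins the endpoint $\bC_{\theta'}(x)$ to $\bC_0(x)$.

Next, move each $x_j$ downhill to a local minimum of $F_j$. If the result is not a well, there are bistable $s<l$ with $x_s=x_s^-<x_l=x_l^+$. Conjugate every layer by the rotation through an angle $t\in[0,\pi/2]$ in the $(s,l)$ coordinate plane. This changes $V$ by
\[
-(y_s-y_l)(x_l-x_s)\sin^2t,
\]
and it exchanges $x_s$ with $x_l$. Project this path to $\CC^\circ$. When $\theta=0$, add a small positive number to all coordinates before rotating and subtract it afterwards, so that the rotation stays in $\mathcal N$. Now descend again. Each repetition strictly lowers $F$, and there are finitely many choices of local minima. We therefore arrive at a well $\bM_{r'}$.

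If $r'\ne r$, the path has crossed $\{\sigma_j=x_j^0\}$ for every $j$ with $\min(r,r')<j\le\max(r,r')$. By \eqref{eq:slab}, each of these $H_j$ is at most the height already reached. The paths between neighboring wells then lead to $\bM_r$ without exceeding that height.
\end{proof}

\section{Poincar\'e inequalities and the critical width}\label{sec:poincare}

In this section, functions on $\CC$ are smooth and constant outside a compact set. We use the integration by parts formula
\begin{equation}\label{eq:ibp}
\int f^2\,\xi\cdot\nabla V_T\,d\nu=T\int\bigl(f^2\operatorname{div}\xi+2f\,\xi\cdot\nabla f\bigr)d\nu .
\end{equation}
There is no boundary term if the vector field $\xi$ is tangent to the faces of $\CC$, or if $\omega$ vanishes on them.

\subsection*{Estimates within and between wells}

\begin{lemma}\label{lem:tail}
For small $T$, we have $\int|\bR|^2f^2d\nu\le C\bigl(\int f^2d\nu+\DD(f)\bigr)$.
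\end{lemma}

\begin{proof}
Take $\xi=\bR$ in \eqref{eq:ibp}. Its divergence is a fixed constant, and
\[
\bR\cdot\nabla V_T=N\langle X-Y,X\rangle+\kappa|\bR|^2-T\sum_{p,j}(k_{pj}-1)\ge\kappa|\bR|^2-C .
\]
Conclude with $2T|f\,\bR\cdot\nabla f|\le\frac\kappa2|\bR|^2f^2+\frac{2T^2}\kappa|\nabla f|^2$.
\end{proof}

Write $B_\rho=\{\bR\in\CC:|\bR|\le\rho\}$.

\begin{lemma}\label{lem:wells}
Fix $\eps>0$, then any sufficiently large $\rho$, and then $\eta>0$. There are neighborhoods of the wells $\bM_r$ whose $\nu$-averages $f_r$ satisfy, for all small $T$ and all $f$,
\begin{align}
\int_{\Omega_r\cap B_\rho}(f-f_r)^2d\nu&\le e^{\eta/T}\DD(f),\label{eq:local}\\
(f_j-f_{j-1})^2&\le e^{(H_j+\eta)/T}\DD(f),\label{eq:between}\\
\int f^2d\nu&\le(1+\eps)\sum_r\nu(\Omega_r)f_r^2+e^{\eta/T}\DD(f).\label{eq:norm}
\end{align}
\end{lemma}

\begin{proof}
It suffices to obtain these bounds with a fixed multiple of $\eta$ in place of $\eta$. Call a bounded, relatively open, convex set $O\subset\CC$ \emph{small} if $\frac12\|Y-X\|^2$ oscillates by at most $\eta$ on it. With this term removed, $V_T$ is $\kappa$-strongly convex. The Brascamp--Lieb inequality and the bounded perturbation principle \cite{BGL} give
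\begin{equation}\label{eq:small}
\int_O(f-f_O)^2d\nu\le\kappa^{-1}e^{\eta/T}\DD(f),
\end{equation}
where $f_O$ is the average over $O$. Hence two small sets satisfy
\[
\nu(O\cap O')(f_O-f_{O'})^2\le4\kappa^{-1}e^{\eta/T}\DD(f).
\]

Suppose a path with $V\le h$ joins a point of $O$ to a point of $O'$. By compactness, there is a finite chain of small sets from $O$ to $O'$ in which consecutive sets share a point of the path. The chain does not depend on $T$. By \eqref{eq:laplace}, each overlap has mass at least $e^{-(h+\eta)/T}$ for small $T$. Therefore
\begin{equation}\label{eq:chain}
(f_O-f_{O'})^2\le e^{(h+3\eta)/T}\DD(f).
\end{equation}
Let $f_r$ be the average over a small neighborhood of $\bM_r$. The path through $\bS_j$ gives \eqref{eq:between}.

Cover $B_\rho$ by finitely many small sets. For each such $O$ with $A=O\cap\Omega_r\cap\CC^\circ$ nonempty, Proposition~\ref{prop:landscape}(d) joins a point of $A$ to $\bM_r$ below height $\inf_AV+2\eta$. Also $\nu(A)\le e^{-(\inf_AV-\eta)/T}$. Thus \eqref{eq:chain} gives $\nu(A)(f_O-f_r)^2\le e^{6\eta/T}\DD(f)$. Combining this with \eqref{eq:small} and summing over the cover proves \eqref{eq:local}.

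By Lemma~\ref{lem:tail}, the integral of $f^2$ outside $B_\rho$ is at most $C\rho^{-2}(\int f^2d\nu+\DD(f))$. On $\Omega_r\cap B_\rho$, use $f^2\le(1+\eps/2)f_r^2+(1+2/\eps)(f-f_r)^2$. For large $\rho$, this proves \eqref{eq:norm}.
\end{proof}

\subsection*{The case of a single well}

\begin{lemma}\label{lem:nondeg}
If $\theta>0$ and no index is bistable, then $\bM_0$ is the only critical point of $V$ in $\CC^\circ$, and its Hessian is positive definite.
\end{lemma}

\begin{proof}
Uniqueness and global minimality follow from Proposition~\ref{prop:landscape}(a) and (b). It remains to show that the kernel of the Hessian on $\mathcal N$ is tangent to the gauge orbit.

As a function of $z$,
\[
\psi_\theta^2=z\bigl(\kappa^{-N/2}(z+\theta)^{(N-1)/2}+\kappa^{N/2}(z+\theta)^{-(N-1)/2}\bigr)^2 .
\]
Its derivative is positive at the preimage of each $y_j^2$, including when $y_j=0$. Let $\hat z$ be its smooth local inverse near these values. For a target $Y'$ near $Y$, put $P=((\hat z(Y'^*Y')+\theta)/\kappa)^{1/2}$ and
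\[
W_1=\dots=W_{N-1}=P,\qquad W_N=Y'(P^{N-1}+\kappa P^{1-N})^{-1}.
\]
This tuple depends smoothly on $Y'$. In the singular bases of $Y'$ it is the diagonal global minimizer for that target. Differentiating its critical point equation in $Y'$ shows that the range of the Hessian contains the range of $(dX)^*$. Every null vector $\zeta$ therefore satisfies $dX(\zeta)=0$.

Since the first $N-1$ layers are invertible, such a vector has the form $\zeta_p=u_pW_p-W_pu_{p-1}$ for matrices $u_p$ with $u_0=u_N=0$. The skew-Hermitian parts of the $u_p$ give a gauge direction, which is null. Subtracting it, we may assume that the $u_p$ are Hermitian. Along the curve $e^{tu_p}W_pe^{-tu_{p-1}}$, the product is constant and the logarithmic terms are linear in $t$. The second derivative of $V$ at $t=0$ is thus $2\kappa\sum_p\|\zeta_p\|^2$. Hence $\zeta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
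We start with the upper bound in (i). Write $\Delta$ for the asserted limit, and let $\bM_{r_*}$ be a lowest well. The increment
\[
V(\bM_j)-V(\bM_{j-1})=F_j(x_j^+)-F_j(x_j^-)
\]
has derivative $-(x_j^+-x_j^-)<0$ with respect to $y_j$, so it increases with $j$. Hence $V(\bM_r)$ does not increase as $r$ moves toward $r_*$. Every barrier between $\bM_r$ and $\bM_{r_*}$ consequently satisfies $H_j-V(\bM_r)\le\min(\Delta_j^+,\Delta_j^-)\le\Delta$.

Apply \eqref{eq:norm} to $f-f_{r_*}$. Using \eqref{eq:between} and $\nu(\Omega_r)\le e^{-(V(\bM_r)-\eta)/T}$, we obtain
\[
\int(f-f_{r_*})^2d\nu\le Ce^{(\Delta+2\eta)/T}\DD(f).
\]
By \eqref{eq:reduce}, $\limsup T\log\trel\le\Delta$.

For the lower bound, fix a bistable $j$ and a small $\delta>0$. Let $\chi$ be a Lipschitz function equal to $0$ below $x_j^0-\delta$ and to $1$ above $x_j^0+\delta$. The invariant function $f=\chi(\sigma_j(X))$ vanishes near $\bM_{j-1}$ and equals $1$ near $\bM_j$. By \eqref{eq:laplace},
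\[
\liminf T\log\inf_c\int(f-c)^2d\pi\ge-\max\bigl(V(\bM_{j-1}),V(\bM_j)\bigr).
\]
Almost everywhere, $|\nabla\sigma_j|^2\le N|\bW|^{2N-2}$. We have $|\bW(\bR,G)|^2=|\bR|^2+|G|^2$, and each moment of $|G|$ is bounded by a power of $1/T$. Proposition~\ref{prop:reduce} and \eqref{eq:laplace} give $\limsup T\log\EE(f)\le-\inf_{A_j^\delta}V$. By \eqref{eq:slab}, this infimum tends to $H_j$ as $\delta\to0$. Thus $\liminf T\log\trel\ge\min(\Delta_j^+,\Delta_j^-)$, which proves (i).

Suppose that (ii) fails. Normalize $\nu$ to be a probability measure for the rest of this proof. By \eqref{eq:reduce}, along some sequence $T\to0$ there are functions with
\[
\int f\,d\nu=0,\qquad\int f^2d\nu=1,\qquad\DD(f)\to0 .
\]
The measures $f^2\nu$ are tight on $\CC$ by Lemma~\ref{lem:tail}. Pass to a subsequence with limit $\nu_\infty$. For each smooth vector field $\xi$ of compact support in $\CC$, the right side of \eqref{eq:ibp} tends to zero. There is no boundary term, since all $k_{pj}\to\infty$.

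Take $\xi$ to be a nonnegative cutoff times the coordinate field of $(R_p)_{jj}$, with $p<N$. Since $T(k_{pj}-1)\to\theta>0$, the integral of $f^2/(R_p)_{jj}$ over any bounded set stays bounded. Hence $\nu_\infty(\CC^\circ)=1$. Fields supported in $\CC^\circ$ give $\int\xi\cdot\nabla V\,d\nu_\infty=0$. By Lemma~\ref{lem:nondeg}, $\nu_\infty$ is the point mass at $\bM_0$.

Choose a ball $O$ about $\bM_0$ on which the $V_T$ are uniformly strongly convex. The Brascamp--Lieb inequality gives $\int_O(f-f_O)^2d\nu\le C\DD(f)\to0$. Moreover,
\[
\Bigl|\int_Of\,d\nu\Bigr|=\Bigl|\int_{\CC\setminus O}f\,d\nu\Bigr|\le\nu(\CC\setminus O)^{1/2}\to0 .
\]
Therefore $\int_Of^2d\nu\to0$, contradicting $\nu_\infty(O)=1$.
\end{proof}

\section{Block determinants and the Eyring--Kramers formula}\label{sec:EK}

The widths are now fixed. Thus $V=L$, $r_-=0$ and $r_+=q$.

\subsection*{The Hessian at a diagonal point}
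Let $\bC$ be one of the points $\bM_r$ or $\bS_j$. All its layers equal $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$. Call $s$ \emph{active} if $\lambda_s>0$, and put $g_s=y_s-\lambda_s^N$. Active indices satisfy
\begin{equation}\label{eq:active}
g_s\lambda_s^{N-2}=\kappa,\qquad \kappa+\lambda_s^{2N-2}=y_s\lambda_s^{N-2}.
\end{equation}
Expanding the product gives $L(\bC+\mathbf E)=L(\bC)+\frac12\mathcal Q(\mathbf E)+O(|\mathbf E|^3)$, where
\begin{equation}\label{eq:Q}
\begin{aligned}
\mathcal Q(\mathbf E)={}&\kappa\sum_p\|E_p\|^2+\Bigl\|\sum_p\Lambda^{N-p}E_p\Lambda^{p-1}\Bigr\|^2\\
&-2\sum_{s,l\le m}\ \sum_{p>p'}g_s\lambda_s^{N-p+p'-1}\lambda_l^{p-p'-1}\re\bigl((E_p)_{sl}(E_{p'})_{ls}\bigr).
\end{aligned}
\end{equation}
We split this form by pairs of indices, and then by the real basis units of $\F$. This is the decomposition used for the metric on a gauge orbit by Menon and Yu \cite{MY} over $\R$, and by Contreras, Nahas and Kotwal \cite[Section~4]{CNK} over all three fields.

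\begin{proposition}\label{prop:blocks}
On the linear span of $\CC$, the form $\mathcal Q$ is the orthogonal sum of the following blocks.
\begin{enumerate}
\item[(1)] For each $s$, the real parts of the $(E_p)_{ss}$ give a block of size $N$. If $s$ is inactive, it is $\kappa I$. Otherwise it has eigenvalue $\mu(\lambda_s)$ on $(1,\dots,1)$ and eigenvalue $2\kappa$ on the orthogonal complement.
\item[(2)] For each $s$, the imaginary part of $(E_N)_{ss}$ and the entries $(E_N)_{is}$ with $i>m$ give the block $(\kappa+\lambda_s^{2N-2})I$ of size $\ell_m$.
\item[(3)] Each pair $s<l$ gives $\beta$ copies of a positive definite block of size $N+1$, with determinant
\[
h_{sl}=\begin{cases}
\kappa^{N-1}\lambda_s^{2N-2}\,\dfrac{y_s^2-y_l^2}{\lambda_s^2-\lambda_l^2},&s\text{ active},\\[2mm]
\kappa^{N+1},&s\text{ inactive}.
\end{cases}
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $u_p=\re(E_p)_{ss}$. For active $s$, \eqref{eq:active} reduces their contribution to $2\kappa|u|^2+(\lambda_s^{2N-2}-\kappa)(\sum_pu_p)^2$. For inactive $s$ it is $\kappa|u|^2$, because $N\ge3$. This proves (1). The variables in (2) do not occur in the second line of \eqref{eq:Q}, which proves (2).

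For $s<l$, triangularity leaves the variables $u_p=(E_p)_{sl}$, $1\le p\le N$, and $v=\overline{(E_N)_{ls}}$. All coefficients are real, and $\re(\bar vu_p)$ is the Euclidean pairing on $\F$. Each of the $\beta$ real components therefore carries the form
\[
\kappa|u|^2+(\alpha\cdot u)^2+(\kappa+\lambda_s^{2N-2})v^2-2g_l\,v\,(\alpha'\cdot u).
\]
Here $\alpha_p=\lambda_s^{N-p}\lambda_l^{p-1}$, while $\alpha'_p=\lambda_s^{N-1-p}\lambda_l^{p-1}$ for $p<N$ and $\alpha_N'=0$. If $s$ is inactive, then so is $l$, and the block is $\kappa I$.

Otherwise write $A=\lambda_s^2>B=\lambda_l^2$. Then
\[
|\alpha|^2=\frac{A^N-B^N}{A-B},\qquad|\alpha'|^2=\frac{A^{N-1}-B^{N-1}}{A-B},\qquad\alpha\cdot\alpha'=\lambda_s|\alpha'|^2 .
\]
Taking the Schur complement of $\kappa I+\alpha\alpha^{\mathsf T}$ gives
\[
h_{sl}=\kappa^{N-2}\Bigl[\kappa(\kappa+|\alpha|^2)(\kappa+A^{N-1})-g_l^2|\alpha'|^2(\kappa+B^{N-1})\Bigr].
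\]
If $B=0$, then $g_l=y_l$, and \eqref{eq:active} gives $h_{sl}=\kappa^{N-1}A^{N-2}(y_s^2-y_l^2)$. If $B>0$, then $g_l^2=\kappa^2B^{2-N}$. Collecting powers of $\kappa$ gives
\[
(A-B)h_{sl}=\kappa^{N-1}A^{N-1}\bigl[A^N-B^N+2\kappa(A-B)+\kappa^2(A^{2-N}-B^{2-N})\bigr].
\]
The bracket equals $y_s^2-y_l^2$ by \eqref{eq:active}. In both cases the determinant is positive. The form is positive definite in $u$, so the whole block is positive definite.
\end{proof}

Since $\mu(\lambda)=N\lambda^{2N-2}\psi_0'(\lambda^N)$, we have $\mu(b_j)<0<\mu(a_j)$. Hence $\mathcal Q$ is positive definite at each $\bM_r$. At $\bS_j$ it is nondegenerate, with the single negative eigenvalue $\mu(b_j)$. The corresponding unit eigenvector $\mathbf e$ has entry $N^{-1/2}$ at position $(j,j)$ of every layer.

\subsection*{Gaussian weights}
Let $\omega_0$ be obtained from $\omega$ by freezing the active diagonal entries at their values at $\bC$. Let $\mathcal Q_+$ be $\mathcal Q$ with any negative eigenvalue replaced by its absolute value. Define
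\[
\ZZ(\bC)=e^{-L(\bC)/T}\int\omega_0\,e^{-\mathcal Q_+(\mathbf E)/2T}d\mathbf E .
\]
The inactive diagonal entries of the first $N-1$ layers range over $[0,\infty)$, and all other real coordinates range over $\R$. By Proposition~\ref{prop:blocks},
\[
\ZZ(\bC)=e^{-L(\bC)/T}\prod_sw_s(\lambda_s)\prod_{s<l}\Bigl(\frac{(2\pi T)^{N+1}}{h_{sl}}\Bigr)^{\beta/2},
\]
where
\begin{align*}
w_s(\lambda)&=\frac{\lambda^{D_s}(2\pi T)^{(N+\ell_m)/2}}{\bigl((2\kappa)^{N-1}|\mu(\lambda)|(y_s\lambda^{N-2})^{\ell_m}\bigr)^{1/2}}\qquad(\lambda>0),\\
w_s(0)&=\Bigl(\frac{2\pi T}\kappa\Bigr)^{(1+\ell_m)/2}\prod_{p<N}\frac12\,\Gamma\Bigl(\frac{k_{ps}}2\Bigr)\Bigl(\frac{2T}\kappa\Bigr)^{k_{ps}/2}.
\end{align*}
Put $Z_r=\ZZ(\bM_r)$ and $c_j=|\mu(b_j)|\ZZ(\bS_j)/(2\pi)$.

\begin{lemma}\label{lem:rates}
We have $Z_{j-1}/c_j=\tau_j^+$ and $Z_j/c_j=\tau_j^-$. The set $\Omega_r$, and every small enough fixed neighborhood of $\bM_r$, has $\nu$-mass $(1+o(1))Z_r$.
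\end{lemma}

\begin{proof}
Only factors involving the index $j$ survive in the quotients. The diagonal factors give
\begin{align*}
\frac{w_j(0)}{w_j(b_j)}&=\Bigl(\frac{|\mu(b_j)|}\kappa\Bigr)^{1/2}\Bigl(\frac{y_jb_j^{N-2}}\kappa\Bigr)^{\ell_m/2}\Bigl(\frac{2T}{\kappa b_j^2}\Bigr)^{D_j/2}\prod_{p<N}\frac{\Gamma(k_{pj}/2)}{\sqrt{2\pi}},\\
\frac{w_j(a_j)}{w_j(b_j)}&=\Bigl(\frac{|\mu(b_j)|}{\mu(a_j)}\Bigr)^{1/2}\Bigl(\frac{a_j}{b_j}\Bigr)^{D_j-(N-2)\ell_m/2}.
\end{align*}
The pair determinants at $\bS_j$, divided by those at a neighboring well, are
\[
\begin{array}{c|cc}
&(s,j),\ s<j&(j,l),\ l>j\\ \hline
\bM_{j-1}&a_s^2/(a_s^2-b_j^2)&b_j^{2N-4}(y_j^2-y_l^2)/\kappa^2\\
\bM_j&(a_s^2-a_j^2)/(a_s^2-b_j^2)&(b_j/a_j)^{2N-4}.
\end{array}
\]
Raise these to the power $\beta/2$ and use $\ell_j=\ell_m+2\beta(m-j)$. This gives \eqref{eq:learn} and \eqref{eq:forget}.

By Proposition~\ref{prop:landscape}(a) and (c), $\bM_r$ is the only minimizer of $L$ on $\overline\Omega_r$. The mass asymptotics follow from Laplace's method, with the substitution $\bR=\bM_r+\sqrt T\,\mathbf E$.
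\end{proof}

The $\hat\gamma_i$ are therefore the min--max values on $\R^{q+1}$ of
\[
\hat\EE(v)=\sum_{j=1}^qc_j(v_j-v_{j-1})^2\qquad\text{relative to}\qquad\|v\|_Z^2=\sum_{r=0}^qZ_rv_r^2 .
\]
All of them are at most $e^{-\eta_0/T}$ for some $\eta_0>0$ and all small $T$.

\subsection*{Comparison with the chain}

\begin{lemma}\label{lem:upper}
There is a linear map $v\mapsto f_v$ into the invariant functions such that, uniformly in $v$,
\[
\EE(f_v)=(1+o(1))\hat\EE(v),\qquad\int f_v^2\,d\pi\ge(1-o(1))\|v\|_Z^2 .
\]
\end{lemma}

\begin{proof}
Put $K_j=|\psi_0'(x_j^0)|$ and fix a small $\delta>0$. Let $\chi_j$ rise from $0$ to $1$ on $[x_j^0-\delta,x_j^0+\delta]$, with derivative proportional to $e^{-K_j(x-x_j^0)^2/2T}$ there and zero elsewhere. Set
\[
f_v=v_0+\sum_j(v_j-v_{j-1})\chi_j(\sigma_j(X)).
\]
Since $f_v=v_r$ near $\bM_r$, the norm bound follows from Lemma~\ref{lem:rates}.

The slabs are disjoint, so it remains to show that $\EE(\chi_j(\sigma_j))\sim c_j$. By Proposition~\ref{prop:reduce},
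\[
\EE(\chi_j(\sigma_j))=(1+o(1))\frac{K_j}{2\pi}\int_{A_j^\delta}e^{-K_j(\sigma_j-x_j^0)^2/T}\,\mathbb E_G|\nabla_{\bW}\sigma_j|^2\,d\nu .
\]
We have $F_j''(x_j^0)=-K_j$. By Proposition~\ref{prop:landscape}(a) and (c), the only minimizer of $L+K_j(\sigma_j-x_j^0)^2$ on the slab is $\bS_j$. Near $\bS_j$ the function $\sigma_j$ is smooth, and its gradient at that point is $\sqrt N\,b_j^{N-1}\mathbf e$. The same formula gives its full gradient at $\bW(\bS_j,0)$.

Since $NK_jb_j^{2N-2}=|\mu(b_j)|$, the Hessian of the modified exponent is $\mathcal Q_+$. The dimension of $G$ is fixed, so $G\to0$ in every $L^k$, and $|\nabla_{\bW}\sigma_j|^2$ grows at most polynomially. Laplace's method now gives
\[
\EE(\chi_j(\sigma_j))\sim\frac{K_j}{2\pi}Nb_j^{2N-2}\ZZ(\bS_j)=c_j .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $\eps>0$. If $\rho$ is large and $\eta$ is small in Lemma~\ref{lem:wells}, then the vector $v=(f_0,\dots,f_q)$ satisfies $\hat\EE(v)\le(1+\eps)\DD(f)$ for all small $T$.
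\end{lemma}

\begin{proof}
Near $\bS_j$, write $\bR=\bS_j+t\mathbf e+\xi$ with $\xi\perp\mathbf e$, and abbreviate $\mu=|\mu(b_j)|$. Consider the tube in $\CC$ given by $|t|\le\delta$ and $|\xi|\le\delta'$. Take $\delta$ small enough that the $q$ tubes are disjoint. Take $\delta'\le\delta$ small enough that the end $t\ge\delta/2$ lies in $\Omega_j$ and the end $t\le-\delta/2$ lies in $\Omega_{j-1}$. On the tube,
\begin{equation}\label{eq:tube}
L\le H_j-\tfrac12(\mu-C\delta)t^2+\tfrac12(1+C\delta)\mathcal Q(\xi),\qquad\omega\ge(1-C\delta)\omega_0(\xi).
\end{equation}

Let $I$ be the mass of $\omega_0(\xi)e^{-(1+C\delta)\mathcal Q(\xi)/2T}d\xi$ on the cross-section. Let $u(t)$ be the average of $f(\bS_j+t\mathbf e+\xi)$ under this measure. The definition of $\ZZ$ gives
\[
Ie^{-H_j/T}\sqrt{2\pi T/\mu}=(1+O(\delta)+o(1))\ZZ(\bS_j).
\]
Write $\DD_j(f)$ for the part of $\DD(f)$ on the tube. For $t_\pm\in[-\delta,\delta]$, the Cauchy--Schwarz inequality, Jensen's inequality and \eqref{eq:tube} yield
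\begin{equation}\label{eq:cross}
\begin{aligned}
(u(t_+)-u(t_-))^2&\le\sqrt{\frac{2\pi T}{\mu-C\delta}}\int_{-\delta}^\delta u'(t)^2e^{(\mu-C\delta)t^2/2T}dt\\
&\le(1+O(\delta)+o(1))\,\frac{\DD_j(f)}{c_j}.
\end{aligned}
\end{equation}
Let $u_\pm$ be the uniform averages of $u$ over $\pm[\delta/2,\delta]$. The bound \eqref{eq:cross} also holds for $(u_+-u_-)^2$.

Each $u_\pm$ averages $f$ against a probability measure on one end of the tube. By \eqref{eq:tube}, its density with respect to $\nu$ is at most $T^{-C}e^{(H_j-\mu\delta^2/16)/T}$ for small $T$. Choose $\rho$ so that $B_\rho$ contains the tubes, and choose $\eta<\mu\delta^2/16$ for every $j$. Then \eqref{eq:local} gives
\[
c_j(u_+-f_j)^2+c_j(u_--f_{j-1})^2\le o(1)\DD(f).
\]
Combine this with \eqref{eq:cross} and sum over $j$. Since $\sum_j\DD_j\le\DD$, the claim follows when $\delta$ is small in terms of $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:EK}]
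Lemma~\ref{lem:upper} and the min--max principle give $\gamma_i\le(1+o(1))\hat\gamma_i$ for $i\le q$.

For the reverse bound, fix $\eps>0$ and take $\eta<\eta_0$ small enough for Lemma~\ref{lem:lower}. Let $f$ be smooth and invariant with compact support, and let $v$ list the well averages of $\bar f$. By \eqref{eq:reduce}, \eqref{eq:norm}, and Lemmas~\ref{lem:rates} and~\ref{lem:lower},
\[
\int f^2d\pi\le(1+2\eps)\|v\|_Z^2+2e^{\eta/T}\EE(f),\qquad\hat\EE(v)\le(1+\eps)\EE(f)
\]
for small $T$.

For $1\le i\le q$, impose the $i$ linear conditions that $v$ be orthogonal to the eigenvectors of $\hat\gamma_0,\dots,\hat\gamma_{i-1}$. Then $\|v\|_Z^2\le\hat\EE(v)/\hat\gamma_i$, and the min--max principle gives
\[
\frac1{\gamma_i}\le\frac{(1+2\eps)(1+\eps)}{\hat\gamma_i}+2e^{\eta/T}.
\]
The last term is $o(1/\hat\gamma_i)$. Since $\eps$ is arbitrary, $\gamma_i\sim\hat\gamma_i$. Finally, the $q+1$ conditions $v=0$ give $\gamma_{q+1}\ge\frac12e^{-\eta/T}$, and $\eta$ can be taken arbitrarily small.
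\end{proof}

\end{document}
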